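# Approximation by Gaussians on hypersurfaces with singularities

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaussian convolution over a smooth compact submanifold approximates Lipschitz $s$ functions with order $O(\sigma^s)$. This estimate underlies learning rates that depend only on the intrinsic dimension. We determine which singularities are compatible with it for $d$-dimensional sets in $\mathbb R^{d+1}$, assuming no regularity in advance. For $0<s<1$, the singular set is a $C^{1,s}$ manifold of dimension $d-3$. Each singular point has a unique tangent cone, which is a light cone and is approached at the rate $r^s$. Conversely, every compact $C^{1,s}$ manifold of that dimension with a field of normal lines occurs as a singular set. If constants are approximated with an order $s>1$, the singular set is a minimal submanifold, so it is empty for compact sets of dimension $d\ge4$. The structure theorems also apply to measures with Hölder density ratio, whose singular points had been described only for $d=3$.

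**Keywords** Gaussian kernels · Approximation · Inverse theorems · Uniform measures · Tangent cones · Singular sets

**Mathematics Subject Classifications** 41A27 · 28A75 · 68T05

## 1 Introduction and main results

Many error bounds for kernel methods on low-dimensional data start from one approximation estimate. Let $X$ be a compact $C^\infty$ submanifold of dimension $d$ in a Euclidean space, let $\mu$ be its volume measure, and put
$$I_\sigma f(x)=\frac1{(\sqrt{2\pi}\sigma)^d}\int \exp\Big\{-\frac{|x-y|^2}{2\sigma^2}\Big\}f(y)\,d\mu(y).\tag{1}$$
Ye and Zhou [16] proved that, for $0<s\le1$,
$$\|I_\sigma f-f\|_{C(X)}\le C\|f\|_{Lip(s)}\sigma^s\qquad\forall\sigma>0,\tag{2}$$
and deduced learning rates governed by $d$. Higher orders were later obtained on smooth manifolds [6, 13, 15]. Hamm and Steinwart [4] allow rough sets, but they convolve over the ambient space rather than over $X$.

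Neither (1) nor (2) needs a smooth structure, and the regularization error bound of [16] uses nothing about $X$ beyond (2) and the finiteness of $\mu$. It is therefore natural to ask how singular a set satisfying (2) can be. We answer this question in codimension one.

Throughout, $d\ge3$, $\mu$ is a finite Borel measure on $\mathbb R^{d+1}$, $X$ is its support, and $Lip(s)$ refers to the Euclidean distance. Our only hypothesis is that, for some open set $\Omega$,
$$|I_\sigma1(x)-1|\le M\sigma^s\qquad\forall x\in X\cap\Omega,\quad0<\sigma\le1.\tag{3}$$
If $X$ is compact, $\Omega=\mathbb R^{d+1}$ and $s\le1$, then (3) is equivalent to (2). Indeed, (3) gives $\mu(B(x,r))\le Cr^d$, and hence $|I_\sigma f-fI_\sigma1|\le C\|f\|_{Lip(s)}\sigma^s$.

Write $x=(x_0,x',\zeta)\in\mathbb R\times\mathbb R^3\times\mathbb R^{d-3}$, and set
$$P(x)=\tfrac12(x_0^2-|x'|^2),\qquad\mathcal C=\{P=0\},\qquad E=\{x_0=0,\ x'=0\}.$$

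**Definition 1** A *light cone* is an image of $\mathcal C$ under a rigid motion. Its *edge* is the image of $E$, and its *axis* is the direction of the image of the $x_0$-axis. Let $\mu_{z,r}(B)=r^{-d}\mu(z+rB)$. A *tangent measure* at $z$ is a weak limit of $\mu_{z,r_i}$ with $r_i\to0$. A point $z\in X\cap\Omega$ is *flat* if all its tangent measures are surface measures of hyperplanes. The other points of $X\cap\Omega$ form the *singular set* $S$.

The first main result describes $S$. It is proved in Section 4.

**Theorem 1** *Assume (3) with $0<s<1$. Then $S$ is a relatively closed $C^{1,s}$ submanifold of $\Omega$ of dimension $d-3$, without boundary and possibly empty. At each $z\in S$ the tangent measure is unique. It is the surface measure of $\mathcal C_z-z$, where $\mathcal C_z$ is a light cone whose edge is tangent to $S$ at $z$. The axis of $\mathcal C_z$ is locally a Lipschitz $s$ function of $z$. Moreover, locally uniformly in $z$,*
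$$\operatorname{dist}(x,\mathcal C_z)\le C|x-z|^{1+s},\qquad\operatorname{dist}(y,X)\le C|y-z|^{1+s}\tag{4}$$
*for all $x\in X$ and $y\in\mathcal C_z$ near $z$.*

The second result, proved in Section 5, is the converse.

**Theorem 2** *Let $0<s\le1$. Let $\Gamma\subset\mathbb R^{d+1}$ be a compact $C^{1,s}$ submanifold of dimension $d-3$, without boundary, that has a continuous field of normal lines. Then $\Gamma$ is the singular set of a compact set $X$ whose surface measure satisfies (2).*

For $0<s<1$, the two theorems characterize the singular sets of compact hypersurfaces satisfying (2). In particular, the exponent of $S$ is optimal. It is twice what the regular part would suggest, since every compact $C^{1,s/2}$ hypersurface satisfies (2); see Section 2.1.

The third result, proved in Section 6, shows that the endpoint $s=1$ of [16] is a geometric threshold.

**Theorem 3** *Assume (3) with $s>1$, and let $d\ge4$. Then $S$ is a $C^2$ submanifold with zero mean curvature. If $X$ is compact and $\Omega=\mathbb R^{d+1}$, then $S$ is empty.*

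The closest earlier work concerns the condition $\mu(B(x,r))=\omega_dr^d(1+O(r^s))$, where $\omega_d$ is the volume of the unit $d$-ball. Integration in $r$ shows that this condition implies (3). Under it, David, Kenig and Toro [3] and Preiss, Tolsa and Toro [10] proved that $X$ is $C^{1,\beta}$ near flat points for some $\beta>0$. For $d=3$, Lewis [7] proved that $X$ is a $C^{1,\beta}$ image of $\mathcal C$ near each singular point, again for some $\beta>0$.

For $d\ge4$ the singularities are no longer isolated. To our knowledge, the available results on $S$ bound its dimension by $d-3$ [2, 8, 14], but give neither uniqueness of tangent cones nor a manifold structure.

Two ideas in our proof are borrowed. Expanding a Gaussian integral to trap $X$ near a quadric goes back to [5, 9]. Improving a cone by classifying the solutions of a linearized equation is the method of [1, 11] for minimal surfaces. That theory has a monotonicity formula and a differential equation, and we have neither. Instead we use Gaussian approximation itself to turn closeness of supports into closeness of measures, with no loss of order.

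Our results are confined to codimension one, and Theorem 1 fails as stated in codimension two. The product of $\mathcal C$ with a $C^{1,s/2}$ plane curve satisfies (3) locally, and its singular set is only $C^{1,s/2}$. We leave open whether tangent cones are unique in higher codimension.

## 2 Ideas and knowledge on light cones

We use $t=\sigma^2$ and write
$$p_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t},\qquad\Theta(x,t)=\int p_t(x-y)\,d\mu(y).$$
Balls are open, and $B_R=B(0,R)$. For a polynomial $q$, the norm $\|q\|$ is the largest modulus of a coefficient. Integrals over a hypersurface are taken with respect to surface measure. All measures below satisfy
$$\mu(B(x,r))\le Ar^d\qquad\forall x\in\mathbb R^{d+1},\ r>0.\tag{5}$$
This gives $|D_x^j\Theta|\le Ct^{-j/2}$ and $\int|x-y|^2p_t(x-y)\,d\mu(y)\le Ct$.

### 2.1 Some ideas from smooth hypersurfaces

Suppose that a hypersurface $\Sigma$ is, near $x\in\Sigma$, the graph of a function $u$ over its tangent plane. Up to an exponentially small error,
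$$\int_\Sigma p_t(x-y)\phi(y)\,dy=\int p_t(v)\,e^{-u(v)^2/2t}\sqrt{1+|\nabla u(v)|^2}\;\phi(v,u(v))\,dv.\tag{6}$$
The weight depends on $u$ quadratically. For $\phi=1$ and $u\in C^{1,s/2}$, the integral is therefore $1+O(t^{s/2})$. If $u$ and $\phi$ are $C^2$, the linear term of $\phi$ integrates to zero, which gives the known estimate (cf. [15])
$$\int_\Sigma p_t(x-y)\phi(y)\,dy=\phi(x)+O(t\|\phi\|_{C^2}).\tag{7}$$
We shall use (7) in the following dual form.

**Lemma 1** *Let $G\in C^2(B_4)$ satisfy $|\nabla G|\ge1/A_1$ and $|\nabla G|+|D^2G|\le A_1$, and let $\Sigma=\{G=0\}$. Suppose that $X\cap B_3$ lies within $\epsilon$ of $\Sigma$, that $\Sigma\cap B_3$ lies within $\epsilon$ of $X$, and that $|\Theta(\cdot,\epsilon)-1|\le\epsilon$ on $X\cap B_3$. Then, for $\phi\in C^2$ supported in $B_1$,*
$$\Big|\int\phi\,d\mu-\int_\Sigma\phi\Big|\le C(d,A,A_1)\,\epsilon\|\phi\|_{C^2}.$$

*Proof* We may assume that $\epsilon$ is small and $\|\phi\|_{C^2}=1$. Put $g=\Theta(\cdot,\epsilon)$ and $J(x)=\int_\Sigma p_\epsilon(x-y)\phi(y)\,dy$.

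If $\nu$ is a unit normal at $y\in\Sigma\cap B_{5/2}$, then $|\nu\cdot(y'-y)|\le C(\epsilon+|y'-y|^2)$ for all $y'\in X\cup\Sigma$. Hence $\partial_\nu g(y)$ and $\partial_\nu J(y)$ are bounded. The second derivatives of $g$ and $J$ are $O(1/\epsilon)$. So if $x\in X\cap B_2$ and $\pi x$ is its nearest point in $\Sigma$, then
$$g(\pi x)=g(x)+O(\epsilon)=1+O(\epsilon),\qquad J(x)=J(\pi x)+O(\epsilon)=\phi(x)+O(\epsilon).$$
The last equality uses (7).

The points $\pi x$ are $2\epsilon$-dense in $\Sigma\cap B_{3/2}$. In a graph chart, every $y\in\Sigma\cap B_1$ is thus a convex combination of such points lying within $C\epsilon$ of $y$. Taylor's formula gives $g(y)=1+O(\epsilon)$. Since $J$ is exponentially small outside $B_2$,
$$\int_\Sigma\phi=\int_\Sigma\phi g+O(\epsilon)=\int J\,d\mu+O(\epsilon)=\int\phi\,d\mu+O(\epsilon).\qquad\square$$

### 2.2 The Gaussian integral over a light cone

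Parametrize $\mathcal C$ by $(\tau/\sqrt2,\ \tau\theta/\sqrt2,\ \zeta)$, with $\tau\in\mathbb R$ and $\theta\in S^2$. The area element is $\frac12\tau^2\,d\tau\,d\theta\,d\zeta$. The vector $\nu=(1,-\theta,0)/\sqrt2$ is a unit normal, and $\nabla P=\tau\nu$ on $\mathcal C$.

Let $\varrho(x)=\operatorname{dist}(x,E)=|\nabla P(x)|$, and let $a,b=(x_0\pm|x'|)/\sqrt2$. Then $P=ab$ and $\varrho^2=a^2+b^2$, so
$$\operatorname{dist}(x,\mathcal C)=\min\{|a|,|b|\}\le\min\big\{\sqrt{|P|},\ \sqrt2\,|P|/\varrho\big\}.\tag{8}$$
Integrating first in $\theta$ and then in $\tau$ and $\zeta$, we find
$$\int_{\mathcal C}p_t(x-y)\,dy=\frac{ae^{-b^2/2t}-be^{-a^2/2t}}{a-b}=1+P(x)W_t(x).\tag{9}$$
Here $W_t$ is the divided difference at $a,b$ of the function $\xi\mapsto(1-e^{-\xi^2/2t})/\xi$. It is entire and symmetric in $a,b$, hence entire in $x$. We have $W_t(0)=1/(2t)$, and $W_t=(1-e^{-\tau^2/2t})/\tau^2$ on $\mathcal C$.

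So the integral equals $1$ on $\mathcal C$, as it does on a hyperplane. Off $\mathcal C$, however, it changes to *first* order. This is the source of the exponent $s$ in Theorem 1.

For a small polynomial $q$, the surface $\{P=q\}$ is to first order the normal graph of $q/\tau$ over $\mathcal C$. The corresponding variation of $\int\phi$ is
$$T_q\phi=\int_{\mathcal C}\frac q\tau\Big(\partial_\nu\phi-\frac2\tau\phi\Big)=\frac12\iiint q\,(\tau\partial_\nu\phi-2\phi)\,d\tau\,d\theta\,d\zeta .$$
The linearization of $\Theta-1$ is therefore
$$\mathcal Lq(x,t)=q(x)W_t(x)+T_q\big(p_t(x-\cdot)\big).$$

For $m=2,3$, let $\mathcal J_m$ be the space of polynomials
$$h(\zeta)\cdot(x_0,x')+x_0\,k(\zeta)\cdot x',$$
where $h$ is an $\mathbb R^4$-valued harmonic polynomial of degree at most $m-1$, and $k$ is an $\mathbb R^3$-valued polynomial of degree at most $m-2$. The elements of $\mathcal J_2$ are exactly the derivatives of $P$ along infinitesimal rigid motions. The next proposition is proved in the Appendix.

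**Proposition 1** *Let $q$ have degree at most $m\in\{2,3\}$. If $\mathcal Lq=0$ on $(\mathcal C\cap B_1)\times[1,2]$, then $q-\lambda P\in\mathcal J_m$ for some polynomial $\lambda$ of degree at most $m-2$.*

### 2.3 Blow-ups

We use the following theorem of Kowalski and Preiss [5]. *If a nonzero Radon measure on $\mathbb R^{d+1}$ gives mass $\omega_dr^d$ to every ball of radius $r$ centred on its support, then it is the surface measure of a hyperplane or of a light cone.* The three lemmas below are deduced from it in the Appendix.

**Lemma 2** *Let measures $\mu_i$ satisfy (5), with $0\in X_i=\operatorname{supp}\mu_i$. Suppose that $\Theta_i\to1$ uniformly on $(X_i\cap B_R)\times(0,R^2]$ for every $R$. Then a subsequence converges weakly to the surface measure of a hyperplane or light cone $U$, and the supports converge to $U$ locally in the Hausdorff sense.*

**Lemma 3** *There is $\kappa=\kappa(d,A)\in(0,1)$ with the following property. Let $x\in X$ and $\ell>0$. Suppose that $X\cap B(x,\ell/\kappa)$ lies within $\kappa\ell$ of a hyperplane or light cone $U$, and that $|\Theta-1|\le\kappa$ on this set for $t\le(\ell/\kappa)^2$. Then $U\cap B(x,2\ell)$ lies within $\ell/2$ of $X$.*

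**Definition 2** A measure satisfying (5) is *$\delta$-admissible* if $\operatorname{dist}(0,X)\le1$ and $|\Theta(x,t)-1|\le\delta R^2$ whenever $R\ge1$, $x\in X\cap B_R$ and $0<t\le R^2$.

Theorems 1 and 3 are local, and we may assume $s\le2$. Given $z_*\in X\cap\Omega$, restrict $\mu$ to a closed ball $\overline B(z_*,4r_*)\subset\Omega$. Then (5) holds and $\Theta$ is bounded. Condition (3) persists in $B(z_*,2r_*)$, because the discarded part is exponentially small there. After enlarging $M$, we obtain:
$$\mu_{z,r}\text{ is }Mr^s\text{-admissible whenever }z\in B(z_*,r_*)\text{ and }r\ge\operatorname{dist}(z,X).\tag{10}$$

By Lemma 2, some tangent measure at a singular point is carried by a light cone. The set of tangent measures is closed under dilations and limits, so we may take the edge of this cone to pass through $0$.

Let $\beta(x,r)$ be the infimum of $\sup_{y\in X\cap B(x,r)}\operatorname{dist}(y,H)/r$ over hyperplanes $H\ni x$. The last lemma is a form of Preiss's connectedness argument [9].

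**Lemma 4** *There are $\beta_0,\bar r>0$ such that $x\in X\cap B(z_*,r_*)$ is flat whenever $\beta(x,r)\le\beta_0$ for some $r\le \bar r$. In particular, $S$ is relatively closed.*

## 3 Approximation near a light cone

In this section, constants depend only on $d$ and $A$.

**Proposition 2** *Let $0<\epsilon\le\eta$, and let $\mu$ be $\epsilon$-admissible. Let $q$ have degree at most $3$ with $\|q\|\le\eta$, and suppose that $|P-q|\le\epsilon R^4$ on $X\cap B_R$ for all $R\ge1$. Then*
$$\Big|\int\phi\,d\mu-\int_{\mathcal C}\phi-T_q\phi\Big|\le C(\epsilon+\eta^{3/2})\sup_y\,(1+|y|)^{d+6}\sum_{j\le2}|D^j\phi(y)|.\tag{11}$$
*Moreover, there are $\eta_0,K_0>0$ such that, if $\eta\le\eta_0$:*

*(a) every $y\in\mathcal C\cap B_3$ satisfies $\operatorname{dist}(y,X)\le C\sqrt\eta$;*

*(b) every $y\in B_2$ with $P(y)=q(y)$ and $\varrho(y)\ge K_0\sqrt\eta$ satisfies $\operatorname{dist}(y,X)\le C\epsilon/\varrho(y)$.*

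*Proof* *Step 1: Absence of holes.* Let $\ell=\operatorname{dist}(y,X)\le4$ be attained at $x\in X$.

For (a), note from (8) that $X\cap B(x,\ell/\kappa)$ lies within $C\sqrt\eta$ of $\mathcal C$. If $C\sqrt\eta\le\kappa\ell$, Lemma 3 would give $\ell\le\ell/2$. Hence $\ell\le C\sqrt\eta/\kappa$.

For (b), part (a) and (8) give $\ell\le C\sqrt\eta\le C\varrho(y)/K_0$. The function $P-q$ has a bounded Hessian, and its gradient at $y$ has length at least $\varrho(y)/2$. So $X\cap B(x,\ell/\kappa)$ lies within $C(\epsilon+\ell^2)/\varrho(y)$ of the tangent plane of $\{P=q\}$ at $y$. If $K_0$ is large, Lemma 3 gives a contradiction unless $\ell\le C\epsilon/\varrho(y)$.

*Step 2: Test functions supported in $B_1$.* Let $\|\phi\|_{C^2}\le1$. The left side of (11) is at most $C(1+\eta)$, so we may assume $\eta\le\eta_0$. Put $\varrho_0=2K_0\sqrt\eta$. A Whitney partition of unity gives $\phi=\phi_0+\sum_{i\ge1}\phi_i$ with the following properties.

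- The function $\phi_0$ is supported in $\{\varrho\le2\varrho_0\}\cap B_1$, and $|\phi_0|+\varrho|\nabla\phi_0|\le C$.
- For $i\ge1$, the function $\phi_i$ is supported in a ball $B^i$ of radius $\varrho_i/100$, whose centre has distance $\varrho_i\in[\varrho_0,1]$ from $E$. Also $|D^j\phi_i|\le C\varrho_i^{-j}$ for $j\le2$.
- At most $C\varrho^{3-d}$ of the numbers $\varrho_i$ lie in any interval $[\varrho,2\varrho]$.

Both measures give mass $O(\varrho_0^3)$ to the support of $\phi_0$, and $|T_q\phi_0|\le C\eta\varrho_0$. Thus $\phi_0$ contributes $O(\eta^{3/2})$.

Let $\Sigma=\{P=q\}$, and dilate $B^i$ to the unit ball. By (b) and the bound on $P-q$, Lemma 1 applies with $C\epsilon/\varrho_i^2$ in place of $\epsilon$, provided $K_0$ is large. Hence
$$\Big|\int\phi_i\,d\mu-\int_\Sigma\phi_i\Big|\le C\epsilon\varrho_i^{d-2}.$$

For $y\in\mathcal C$ we have $P(y+w\nu)=\tau w$. Near $B^i$, therefore, $\Sigma$ is a normal graph over $\mathcal C$ whose height satisfies
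$$w=q/\tau+O(\eta^2\varrho_i^{-3}),\qquad|w|/\varrho_i+|\nabla w|\le C\eta\varrho_i^{-2}.$$
The area element of this graph is $1-2w/\tau+O(\eta^2\varrho_i^{-4})$. Consequently
$$\Big|\int_\Sigma\phi_i-\int_{\mathcal C}\phi_i-T_q\phi_i\Big|\le C\eta^2\varrho_i^{d-4}.$$
The total error from the balls is at most $C\sum(\epsilon\varrho+\eta^2/\varrho)$, summed over dyadic $\varrho\in[\varrho_0,1]$. This is $O(\epsilon+\eta^{3/2})$.

*Step 3: General test functions.* For $R\ge1$, the measure $\mu_{0,R}$ and the polynomial $R^{-2}q(R\,\cdot)$ satisfy the hypotheses with $\epsilon R^2$ and $\eta R^2$. So for $\phi$ supported in $B_R$, the error is at most $CR^{d+5}(\epsilon+\eta^{3/2})\|\phi\|_{C^2}$. A dyadic decomposition of $\phi$ gives (11). $\square$

Part (a) has a useful consequence. Let $\mathcal F$ be a finite-dimensional space of polynomials, no nonzero member of which vanishes on $\mathcal C$. Then the supremum over $\mathcal C\cap B_{1/2}$ is a norm on $\mathcal F$. For small $\eta$, it follows that
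$$\|g\|\le C\sup_{X\cap B_1}|g|\qquad\forall g\in\mathcal F.\tag{12}$$
We use this for $\mathcal J_3$ and for the harmonic polynomials of degree at most $2$. The latter space qualifies because $\Delta P=-2$.

**Proposition 3** *There are $L_0$ and $C$ such that the following holds. Let $m\in\{2,3\}$, $0<\alpha<1$, $L\ge L_0$ and $0<\epsilon\le L^{-14}$. Suppose that $\mu$ is $\epsilon L^{-6}$-admissible and that $|P|\le\epsilon R^{2+\alpha}$ on $X\cap B_R$ for all $R\ge1$. Then some $q\in\mathcal J_m$ satisfies*
$$|P-q|\le C\epsilon L^{1+\alpha-m}\quad\text{on }X\cap B_2 .$$

*Proof* Put $\epsilon_1=\epsilon L^{1+\alpha-m}$, so that $\epsilon_1\ge\epsilon L^{-2}$.

*Step 1: A polynomial from the scale $L$.* The measure $\mu_{0,L}$ is $\epsilon L^{-4}$-admissible. Proposition 2 applies to it with $q=0$ and with both parameters equal to $\epsilon L^\alpha$. By (9), its Gaussian integral at $t=1$ is $1+PW_1+F$, where $\|F\|_{C^4(B_1)}\le C\epsilon L^\alpha$.

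Choose $c\in(0,1)$ with $W_1\ge1/4$ on $B_c$. On $L^{-1}X\cap B_c$, admissibility gives
$$P=-F/W_1+O(\epsilon L^{-4}).$$
Let $\hat q$ be the Taylor polynomial of degree $m$ of $-F/W_1$ at $0$. Then
$$|P-\hat q|\le C\epsilon L^\alpha|x|^{m+1}+C\epsilon L^{-4}$$
on that set. The same bound holds on $L^{-1}X\setminus B_c$, where $P$ and $\hat q$ satisfy it separately. So $q_1=L^2\hat q(\cdot/L)$ satisfies
$$\|q_1\|\le\eta:=C\epsilon L^3,\qquad|P-q_1|\le C\epsilon_1R^4\ \text{ on }X\cap B_R,\quad R\ge1.$$
Since $\epsilon\le L^{-14}$, we have $\eta^{3/2}\le C\epsilon_1$. Also $\eta\le\eta_0$ if $L_0$ is large.

*Step 2: The linearized equation.* Apply Proposition 2 to $\mu$ and $q_1$. Together with (9), it gives
$$\Theta(x,t)-1=\mathcal Lq_1(x,t)+O(\epsilon_1)\qquad(x\in X\cap B_2,\ 1\le t\le2).$$
The left side is $O(\epsilon_1)$. The function $\mathcal Lq_1(\cdot,t)$ has Lipschitz constant $C\eta$ on $B_2$. By Proposition 2(a), we obtain $|\mathcal Lq_1|\le C\epsilon_1$ on $(\mathcal C\cap B_1)\times[1,2]$.

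The map $\mathcal L$ is linear on a finite-dimensional space, so $q_1$ lies within $C\epsilon_1$ of its kernel. By Proposition 1, $\|q_1-q-\lambda P\|\le C\epsilon_1$ for some $q\in\mathcal J_m$ and some $\lambda$ with $\|\lambda\|\le C\eta$. Finally, $|\lambda P|\le C\eta\epsilon\le C\epsilon_1$ on $X\cap B_2$. $\square$

## 4 Structure of the singular set

*Proof of Theorem 1* Fix $z_*\in S$ and localize as in Section 2.3. Choose coordinates in which $z_*=0$ and the surface measure of $\mathcal C$ is a tangent measure at $0$.

We choose four constants in this order: $K$ large, $L$ large, $\epsilon_0$ small and $r_0$ small. In Steps 1–3, $C$ is independent of all four. Put $r_j=2^{-j}r_0$ and $\Lambda=\epsilon_0r_0^{-s}$.

*Step 1: A singular point above every point of the edge.* Fix $\zeta$ with $|\zeta|<r_0$. We construct rigid motions $\Phi_j$ such that $z_j=\Phi_j(0)$ has last component $\zeta$, $\operatorname{dist}(z_j,X)\le r_j$, and
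$$|P\circ\Phi_j^{-1}|\le\Lambda R^2\big(KR^s-(K-1)r_j^s\big)\quad\text{on }X\cap B(z_j,R),\quad R\ge r_j.\tag{13}$$
The right side lies between $\Lambda R^{2+s}$ and $K\Lambda R^{2+s}$.

Let $\Phi_0$ be the translation by $(0,0,\zeta)$. For $R\ge\epsilon_0^{-1/s}r_0$, inequality (13) follows from $|P|\le R^2$. By Lemma 2, there are arbitrarily small $r_0$ for which $r_0^{-1}X$ is as close to $\mathcal C$ as we wish on any given bounded set. Such an $r_0$ gives the remaining requirements for $j=0$, simultaneously for all $\zeta$.

Given $\Phi_j$, pass to the coordinates $\Phi_j^{-1}(x)/r_j$, and put $\epsilon=\Lambda r_j^s=2^{-js}\epsilon_0$. By (10), the measure is $\epsilon L^{-6}$-admissible if $r_0$ is small. Apply Proposition 3 with $m=2$, $\alpha=s$, and $K\epsilon$ in place of $\epsilon$. It gives $q\in\mathcal J_2$ with
$$|P-q|\le CKL^{s-1}\epsilon\le\epsilon/16\quad\text{on }X\cap B_2,$$
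where the last inequality fixes $L$. Since $|P|\le\epsilon$ on $X\cap B_1$, inequality (12) gives $\|q\|\le C\epsilon$.

Because $q\in\mathcal J_2$, there is a rigid motion $\Phi$ with
$$|\Phi(x)-x|\le C\epsilon(1+|x|),\qquad\|P\circ\Phi^{-1}-(P-q)\|\le C\epsilon^2.$$
The rotations made so far total at most $C\epsilon_0$. We can therefore precompose $\Phi$ with a translation along $E$, of length $O(\epsilon)$, so that the new centre has last component $\zeta$ in the original coordinates. This leaves $P\circ\Phi^{-1}$ unchanged.

On $X\cap B(\Phi(0),R)$ we now have, using $K\epsilon_0\le1$,
$$|P\circ\Phi^{-1}|\le\begin{cases}\epsilon/8,&1/2\le R\le1,\\ \epsilon R^2(KR^s-K+1+C),&R\ge1.\end{cases}$$
Choose $K$ with $(K-1)(1-2^{-s})\ge C$. Then both bounds are at most $\epsilon R^2(KR^s-(K-1)2^{-s})$. This is (13) for $\Phi_{j+1}(x)=\Phi_j(r_j\Phi(x/r_j))$. Proposition 2(a) gives $\operatorname{dist}(z_{j+1},X)\le r_{j+1}$, which completes the induction.

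The motions $\Phi_j$ converge to a rigid motion $\Phi_\infty$ whose rotation part is within $C\epsilon_0$ of the identity. The point $z=\Phi_\infty(0)$ belongs to $X$. It has the form $(\gamma(\zeta),\zeta)$ with $|\gamma(\zeta)|\le C\epsilon_0r_0$. Writing $P_z=P\circ\Phi_\infty^{-1}$, we obtain
$$|P_z(x)|\le K\Lambda|x-z|^{2+s}\qquad\forall x\in X.\tag{14}$$
Let $\mathcal C_z=\{P_z=0\}$, and let $E_z$ be its edge. By (14), every tangent measure at $z$ is supported in $\mathcal C_z-z$. By Lemma 2, it is the surface measure of that cone. Let $\Gamma\subset S$ denote the graph of $\gamma$.

*Step 2: Regularity of $\Gamma$.* Let $z,z'\in\Gamma$ be distinct, and let $r=|z-z'|$. The quadratic polynomial $P_z-P_{z'}$ is harmonic. By (14), it is bounded by $CK\Lambda r^{2+s}$ on $X\cap B(z,r)$. Applying (12) at centre $z$ and scale $r$, we get
$$|D^i(P_z-P_{z'})(z')|\le CK\Lambda r^{2+s-i},\qquad i=0,1,2.\tag{15}$$
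For $i=1$, this says that $\operatorname{dist}(z',E_z)\le CK\Lambda r^{1+s}$.

The Hessian of $P_z$ has eigenvalues $1,-1,0$. Its kernel is the direction of $E_z$, and its $1$-eigenspace is the axis. So the case $i=2$ shows that both are Lipschitz $s$ functions of $z$. Since $K\Lambda r^s$ is small and $E_z$ is almost parallel to $E$, it follows that $\gamma\in C^{1,s}$ and that $E_z$ is tangent to $\Gamma$ at $z$.

*Step 3: There are no other singular points.* Let $x\in X\cap B_{r_0}\setminus\Gamma$. Let $z\in\Gamma$ have the same last component as $x$, and put $D=|x-z|$. Then $D\le2r_0$ and $|\nabla P_z(x)|\ge D/2$.

Put $\lambda=\sqrt{K\epsilon_0}$. For $y\in X\cap B(x,\lambda D)$, inequality (14) and Taylor's formula give
$$|\nabla P_z(x)\cdot(y-x)|\le C\lambda^2D^2.$$
So $\beta(x,\lambda D)\le C\lambda$, and $x$ is flat by Lemma 4. Hence $S\cap B_{r_0}=\Gamma\cap B_{r_0}$.

*Step 4: The bounds (4).* Constants may now depend on $K$ and $\Lambda$. Let $z\in\Gamma\cap B_{r_0}$, $x\in B_{r_0}$ and $r=|x-z|$. Let $z'\in\Gamma$ have the same last component as $x$, and put $D=|x-z'|$. Then
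$$|z-z'|\le2r,\qquad D\le3r,\qquad\operatorname{dist}(x,E_{z'})\ge D/2.$$
By (15), some rigid motion takes $\mathcal C_z$ to $\mathcal C_{z'}$ and moves the points of $B(z,10r)$ by at most $Cr^{1+s}$.

If $x\in X$, then (8) and (14) give $\operatorname{dist}(x,\mathcal C_{z'})\le CD^{1+s}$. This proves the first bound.

If $x\in\mathcal C_z$, choose $y\in\mathcal C_{z'}$ with $|x-y|\le Cr^{1+s}$. When $D\le4|x-y|$, the point $z'\in X$ is close enough to $x$. Otherwise $\operatorname{dist}(y,E_{z'})\ge D/4$. Proposition 2(b), applied with $q=0$ at centre $z'$ and scale $D$, then gives $\operatorname{dist}(y,X)\le CD^{1+s}$. This proves the second bound. $\square$

## 5 Hypersurfaces with a prescribed singular set

*Proof of Theorem 2* *Step 1: Construction.* By approximation, we may assume that the line field is Lipschitz $s$. For $z\in\Gamma$, let $\mathcal C_z$ be the light cone with edge $z+T_z\Gamma$ and with the given line as its axis. Let $P_z$ be the corresponding rigid image of $P$. Since $\Gamma$ is $C^{1,s}$,
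$$|D^i(P_z-P_{z'})(z')|\le C|z-z'|^{2+s-i},\qquad i=0,1,2.$$
These are the hypotheses of Whitney's extension theorem [12, Ch. VI]. It yields $G\in C^{2,s}(\mathbb R^{d+1})$, smooth off $\Gamma$, whose second Taylor polynomial at each $z\in\Gamma$ is $P_z$. In a neighborhood $N$ of $\Gamma$, we have $|\nabla G|\ge\frac12\operatorname{dist}(\cdot,\Gamma)$.

Take a smooth function $\chi$ with compact support in $N$, with $0\le\chi\le1$ and $\chi=1$ near $\Gamma$. By Sard's theorem, $\chi G/(1-\chi)$ has a regular value $\lambda\ne0$ on $\{\chi<1\}$. Put
$$X=\{\chi G=\lambda(1-\chi)\}.$$
This set is compact, is a smooth hypersurface off $\Gamma$, and agrees with $\{G=0\}$ near $\Gamma$. Let $\mu$ be its surface measure.

*Step 2: Parametrization near $\Gamma$.* Fix $z\in\Gamma$, and use coordinates with $z=0$ and $P_z=P$. Write $\Gamma$ locally as the graph of $\gamma$, and put $\widetilde G(\xi,\zeta)=G(\xi+\gamma(\zeta),\zeta)$ for $\xi\in\mathbb R^4$.

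Both $G$ and $\nabla G$ vanish on $\Gamma$. Also $|D^2G(y)-D^2P|\le C|y|^s$ and $|D\gamma(\zeta)|\le C|\zeta|^s$. Hence
$$|\widetilde G-P|\le C|y|^s\varrho^2,\qquad|\nabla\widetilde G-\nabla P|\le C|y|^s\varrho .$$
By the implicit function theorem, $\{\widetilde G=0\}\setminus E$ is, near $0$, a normal graph over $\mathcal C\setminus E$. Its height satisfies $|w|/\varrho+|\nabla w|\le C|y|^s$.

We thus obtain a bijection $\Xi$ from $\mathcal C$ to $X$, on neighborhoods of $0$ whose size is independent of $z$, such that
$$|\Xi(y)-y|\le C|y|^{1+s},\qquad\operatorname{Jac}\Xi(y)=1+O(|y|^s).\tag{16}$$
In particular, $\mu$ is finite and its singular set is $\Gamma$.

*Step 3: Verification of (3).* Away from $\Gamma$, this follows from (7). So let $x\in X$ be close to $\Gamma$, with nearest point $z=0$. Put $D=|x|$ and $\bar x=\Xi^{-1}(x)$. By (9), $\int_{\mathcal C}p_t(\bar x-y)\,dy=1$. The parts of $X$ and $\mathcal C$ not covered by $\Xi$ contribute exponentially small terms, which we omit.

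Suppose that $\ell\ge D$ and that a kernel $k$ satisfies $|k(v)|+\ell|\nabla k(v)|\le\vartheta\,\ell^{-d}e^{-c|v|^2/\ell^2}$. Changing variables by (16) gives
$$\Big|\int_Xk(x-y)\,dy-\int_{\mathcal C}k(\bar x-y)\,dy\Big|\le C\vartheta\ell^s.\tag{17}$$
If $\sigma\ge D$, take $k=p_t$ and $\ell=\sigma$. This gives (3).

If $\sigma<D$, write $p_t=k_1+k_2$ using a smooth radial cutoff. Here $k_1$ is supported in $B_{c_1D}$ for a small constant $c_1$, and $k_2$ vanishes in $B_{c_1D/2}$. The kernel $k_2$ satisfies the hypothesis of (17) with $\ell=D$ and $\vartheta=C\sigma^2/D^2$.

For $k_1$, write $X$ near $x$ and $\mathcal C$ near $\bar x$ as graphs of $u$ and $\bar u$ over their tangent planes. At scale $D$, the defining functions differ by $O(D^s)$ in $C^2$. Therefore $|\nabla^2\bar u|\le C/D$ and $|\nabla^2(u-\bar u)|\le CD^{s-1}$. It follows that
$$|u^2-\bar u^2|\le CD^{s-2}|v|^4,\qquad\big||\nabla u|^2-|\nabla\bar u|^2\big|\le CD^{s-2}|v|^2.$$
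By (6), the two integrals of $k_1$ differ by at most $CD^{s-2}\sigma^2$. Altogether,
$$|I_\sigma1(x)-1|\le CD^{s-2}\sigma^2\le C\sigma^s.$$
This proves (3), and hence (2). $\square$

## 6 Approximation orders above one

*Proof of Theorem 3* Localize as before. Put $c=\min\{(s-1)/6,\ 1/28\}$ and $\alpha=1-c/4$. Theorem 1, together with (14) and (15), holds with the exponent $\alpha$. All constants below are locally uniform on $S$.

Fix $z\in S$ and a small $r>0$. Use coordinates with $z=0$ and $P_z=P$, and dilate by $1/r$. Then $|P|\le\epsilon R^{2+\alpha}$ on $X\cap B_R$, where $\epsilon=Cr^\alpha$. By (10), the measure is $Mr^s$-admissible.

Since $s>\alpha+6c$ and $\alpha>14c$, Proposition 3 applies with $m=3$ and $L=r^{-c}$. Together with (12), it gives $q\in\mathcal J_3$ such that
$$\|q\|\le Cr^\alpha,\qquad|P-q|\le Cr^{\alpha+c}\quad\text{on }X\cap B_2.$$

Let $z'=(\gamma(\zeta),\zeta)\in S\cap B_1$, and put $g=P-P_{z'}-q$. By (15), $\|g\|\le Cr^\alpha$ and $|\gamma(\zeta)|\le Cr^\alpha$. Let $\rho=r^{c/2}$. By (14) at $z'$, we have $|g|\le Cr^{\alpha+c}$ on $X\cap B(z',\rho)$. The affine Taylor polynomial of $g$ at $z'$ obeys the same bound there.

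Apply (12) to that affine polynomial, at centre $z'$ and scale $\rho$. Since $\nabla P_{z'}(z')=0$, we obtain
$$|\nabla P(z')-\nabla q(z')|\le Cr^{\alpha+c/2}=Cr^{1+c/4}.$$
The first four components of $\nabla P(z')$ are those of $\gamma(\zeta)$, up to sign. The first four components of $\nabla q(z')$ are $h(\zeta)+O(r^{2\alpha})$, where $h$ is the harmonic polynomial in the definition of $\mathcal J_3$.

Now undo the dilation. For every small $r$, we have found a harmonic polynomial $h_r$ of degree at most $2$ such that
$$|\gamma(\zeta)-h_r(\zeta)|\le Cr^{2+c/4}\qquad(|\zeta|\le r/2).$$
Summing the differences $h_r-h_{r/2}$ over dyadic $r$ gives a harmonic polynomial $h_0$ of degree at most $2$, with bounded coefficients, such that
$$|\gamma(\zeta)-h_0(\zeta)|\le C|\zeta|^{2+c/4}.$$

So $S$ has a second-order expansion at each point, with a locally uniform remainder. By the converse of Taylor's theorem, $S$ is $C^2$. Its mean curvature at $z$ is $\Delta h_0=0$.

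Finally, the Laplacian of $|x|^2$ on $S$ equals $2(d-3)>0$. This function therefore has no maximum on $S$, so a compact $S$ must be empty. $\square$

## Appendix

*Proof of Proposition 1* By analyticity, $\mathcal Lq=0$ on $\mathcal C\times(0,\infty)$. Modulo a multiple of $P$, the polynomial $q$ is a sum of terms $c(\zeta)x_0^{j-l}Y(x')$. Here $Y$ runs through a basis of the homogeneous harmonic polynomials on $\mathbb R^3$, $l=\deg Y\le j$, and $\deg c\le m-j$. On $\mathcal C$, such a term is a multiple of $c(\zeta)\tau^jY(\theta)$.

Take two points $x,y\in\mathcal C$ with parameters $(\tau,\theta,0)$ and $(\tau',\theta',0)$, and put $u=(1+\theta\cdot\theta')/2$. Then $x\cdot y=\tau\tau'u$ and $x\cdot\nu(y)=\tau(1-u)$. The Funk–Hecke formula gives
$$\mathcal L(\tau^jY)(x,1)=e^{-\tau^2/2}Y(\theta)F_{jl}(\tau),$$
where
$$F_{jl}(\tau)=\tau^{j-2}(e^{\tau^2/2}-1)+\mathbb E\Big[Z^j\int_0^1\big(\tau Z(1-u)-2\big)e^{\tau Zu}\,\mathsf P_l(2u-1)\,du\Big].$$
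Here $Z$ is a standard normal variable and $\mathsf P_l$ is the Legendre polynomial.

The integral $\int_0^1u^i\,\mathsf P_l(2u-1)\,du$ vanishes for $i<l$. For $i\ge l$ it equals $(i!)^2/((i-l)!\,(i+l+1)!)$. Therefore
$$F_{jl}(\tau)=\tau^{j-2}(e^{\tau^2/2}-1)-\sum_{i\ge l}\lambda_{il}\,\mathbb E[Z^{i+j}]\,\frac{\tau^i}{i!},$$
where
$$\lambda_{00}=2,\qquad\lambda_{il}=\frac{(i-1)!\,i!\,(i+l^2+l)}{(i-l)!\,(i+l+1)!}\quad(i\ge1).$$
In particular, $\lambda_{i0}=\lambda_{i1}=1/(i+1)$ for $i\ge1$. With $\psi(\tau)=(e^{\tau^2/2}-1)/\tau$, we find
$$F_{10}=F_{11}=F_{21}=0,\qquad F_{00}(0)=-\tfrac32,\qquad F_{20}=-2,\qquad F_{30}=F_{31}=-\tau-\psi.$$
The leading terms of $F_{22}$, $F_{32}$ and $F_{33}$ are $\frac3{10}\tau^2$, $\frac18\tau^3$ and $\frac{23}{56}\tau^3$, respectively.

The different harmonics $Y$ decouple. Fix one, and let $c_j(\zeta)$ be the coefficient of $\tau^jY$ in $q$, with $c_j=0$ for $j<l$. Gaussian convolution in $\zeta$ takes $c_j$ to $c_j+\frac t2\Delta c_j$. Writing $\xi=\tau/\sqrt t$, the equation $\mathcal Lq=0$ becomes
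$$\sum_jt^{j/2}\Big[c_jF_{jl}(\xi)+\frac t2\,\Delta c_j\,\big(F_{jl}(\xi)-\xi^{j-1}\psi(\xi)\big)\Big]=0$$
for all $\xi$, $\zeta$ and $t>0$. We compare powers of $\sqrt t$.

- The constant term gives $c_0=0$.
- The coefficient of $t$ then gives $c_2=0$ unless $l=1$.
- For $l\ge2$, the coefficient of $t^{3/2}$ gives $c_3=0$.
- For $l\le1$, it gives $c_3(\xi+\psi(\xi))+\frac12\Delta c_1\,\psi(\xi)=0$. Since $\xi$ and $\psi(\xi)$ are linearly independent, $c_3=0$ and $\Delta c_1=0$.

The remaining terms belong to $\mathcal J_m$. $\square$

*Proof of Lemma 2* By (5), a subsequence converges weakly, and its Gaussian integrals converge locally uniformly on $\mathbb R^{d+1}\times(0,\infty)$.

Also by (5), there is $N=N(d,A)$ such that the complement of $B(x,N\sqrt t)$ contributes at most $1/4$ to $\Theta_i(x,t)$. So for each $R$ and all large $i$, we have $\mu_i(B(x,r))\ge cr^d$ whenever $x\in X_i\cap B_R$ and $r\le R$. This gives convergence of the supports.

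The Gaussian integral of the limit equals $1$ on its support, for all $t>0$. By uniqueness of the Laplace transform, balls centred on that support have mass $\omega_dr^d$. The Kowalski–Preiss theorem now applies. $\square$

*Proof of Lemma 3* Suppose there are counterexamples with $x=0$, $\ell=1$ and $\kappa\to0$. Along a subsequence, the sets $U_i$ converge locally to a set $U_\infty$. This set is a light cone if the edges stay at bounded distance from $0$, and a hyperplane otherwise.

By Lemma 2, a further subsequence of the supports converges to a hyperplane or light cone contained in $U_\infty$. No such set properly contains another. Hence the supports converge to $U_\infty$, a contradiction. $\square$

*Proof of Lemma 4* Let $\beta_*>0$ be the value of $\beta(0,1)$ for $\mathcal C$. The quantity $\beta$ is lower semicontinuous under local Hausdorff convergence. Hence $\limsup_{r\to0}\beta(x,r)\ge\beta_*$ at every singular point. Likewise, $\liminf_{R\to\infty}\beta(0,R)\ge\beta_*$ for every light cone through $0$.

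Suppose that $x_i\in B(z_*,r_*)$ are singular, $r_i\to0$ and $\beta(x_i,r_i)\to0$. Choose $\rho_i\le r_i$ such that $\beta(x_i,\rho_i)\ge\beta_*/2$, while $\beta(x_i,\rho)<\beta_*/2$ for $2\rho_i<\rho\le r_i$. Since $\beta(x_i,\rho_i)\le(r_i/\rho_i)\beta(x_i,r_i)$, we have $r_i/\rho_i\to\infty$.

Apply Lemma 2 to $\mu_{x_i,\rho_i}$. The limit is not a hyperplane, by the choice of $\rho_i$. It is not a light cone either, because it satisfies $\beta(0,R)\le\beta_*/2$ for all $R>2$. This contradiction proves the first assertion.

At a flat point, $\beta(x,r)\to0$ by Lemma 2. The criterion then applies to all nearby points of $X$, so the flat points form a relatively open set. $\square$
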